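# Exact Uniform Convergence Rates for Beta Kernel Estimators on Expanding Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the maximal deviation of sample averages of i.i.d. data smoothed by the product beta kernel, on hyperrectangles that expand to the unit hypercube at any speed. The design density may have power singularities at the boundary, and the response needs only a polynomial tail bound of order $q>2$. A finite-sample inequality yields a rate with two terms, one Gaussian and one due to the largest observation. Exact results follow when the normalized conditional second moment has limits at the vertices and the smoothing parameters satisfy mild growth and regularity conditions. We obtain a weak expansion with exact constant and, under a series condition, the exact almost sure upper and lower limits. For Pareto-type tails the rate is attained and the series condition is necessary. The results sharpen the main theorems of Hirukawa, Murtazashvili and Prokhorov (2022), and show that the 2021 manuscript version of those theorems needs an additional condition.

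**JEL Classification Codes:** C13; C14.

**MSC Codes:** 62G07; 62G08; 62G20; 60F15.

**Keywords:** Beta kernel; heavy tails; law of the iterated logarithm; rates of convergence; unbounded density.

## 1 Introduction

Asymmetric kernels avoid boundary bias by placing all their mass on the support of the data. In exchange, their variance grows as the design point approaches the boundary. This paper studies how that growth determines the uniform error of estimators based on the beta kernel of Chen (1999),
$$K_{x,b}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},\qquad x,u\in[0,1],\ b>0 .$$
For vectors $x,u,b$ of length $p$, write $\mathbb K_{x,b}(u)=\prod_{j=1}^pK_{x_j,b_j}(u_j)$.

Let $X\in[0,1]^p$ have density $f$, and put $m(x)=E(Y\mid X=x)$ and $g=mf$. The sample average estimator of $g$ and its maximal deviation are
$$\hat g_B(x)=\frac1n\sum_{i=1}^nY_i\mathbb K_{x,b}(X_i),\qquad \Delta_n=\sup_{x\in\mathbb S}|\hat g_B(x)-E\hat g_B(x)|,$$
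where $\mathbb S=\prod_j[\eta_j,1-\eta_j]$. Hirukawa, Murtazashvili and Prokhorov (2022), henceforth HMP, consider a bounded design density, $q=2+\delta$ moments of $Y$, and $b_j/\eta_j\to0$. Their Theorems 1 and 2 state the weak and strong uniform rate
$$\sum_{j=1}^pb_j+\sqrt{\frac{\ln n}{n\sqrt{\prod_jb_j\eta_j}}}. \tag{1}$$
All references to statements in HMP are to their manuscript of August 6, 2021.

This paper makes four contributions. First, it finds the correct order of the stochastic term. In the setting of HMP,
$$\Delta_n=O_p\left(\sqrt{\frac{\sum_j\ln(\eta_j/b_j)}{n\sqrt{\prod_jb_j\eta_j}}}+\frac{(n\prod_j\eta_j)^{1/q}}{n\sqrt{\prod_jb_j\eta_j}}\right). \tag{2}$$
The order (2) is attained when $Y$ has Pareto-type tails of index $q$. Its logarithm can be much smaller than $\ln n$. Its second term is absent from (1) and cannot be removed: Section 4.1 gives an example that satisfies all assumptions of HMP and in which the uniform error diverges.

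Second, it finds the exact weak limit. Suppose that $E(Y^2\mid X=x)f(x)$ has limits at the vertices of the hypercube, and let $\sigma^2$ be the largest of them. Up to a remainder that is negligible relative to (2), $\Delta_n$ is then the larger of two quantities: the largest single summand of $\hat g_B$, and $\sigma(4\pi)^{-p/4}$ times the first term in (2).

Third, it finds the exact almost sure upper and lower limits, for regularly behaved $b_j$ and $\eta_j$ and under a series condition. As the trimming is reduced, the limits pass from a law of the logarithm, through a regime where they differ, to a law of the iterated logarithm. For Pareto-type tails the series condition is necessary and sufficient.

Fourth, the results cover two cases that HMP leave open. The condition $b_j/\eta_j\to0$ is dropped, so $\mathbb S$ may be the whole hypercube. The design density may also be unbounded, with power singularities at the boundary.

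Earlier uniform results for asymmetric kernels are, to our knowledge, consistency statements or upper bounds. Bouezmarni and Rolin (2003) prove uniform consistency of the beta density estimator, and Ouimet and Tolosana-Delgado (2022) treat Dirichlet kernels on a trimmed simplex. The approach of HMP, which follows Hansen (2008), has been carried to conditional U-statistics by Bouzebda, Nezzal and Elhattab (2024) and to gamma kernels by Funke and Hirukawa (2025). For the related univariate Bernstein density estimators, precise limit theorems go back to Stadtmüller (1983) and Gawronski (1985).

The form of our results has precedents elsewhere. For convolution kernels, exact constants are due to Stute (1982), Einmahl and Mason (2000), and Giné and Guillou (2002). The maximum of a Gaussian term and a largest summand, and the accompanying almost sure dichotomy, were found for weighted convolution kernel density estimators by Giné, Koltchinskii and Zinn (2004). Our strong normalization, and the gap between upper and lower limits, parallel Csörgő and Révész (1979) and Book and Shore (1978) on Wiener increments. These theorems do not cover the beta kernel, whose shape and height vary with $x$. Our main probabilistic tool is an inequality of Einmahl and Li (2008).

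Section 2 states the main results. Section 3 applies them to density and regression estimation, Section 4 works out three examples, and Section 5 concludes. The Appendix contains the proofs.

We write $A\asymp A'$ if $A/A'$ is bounded above and below by positive constants, and $A\sim A'$ if $A/A'\to1$. The gamma and digamma functions are $\Gamma$ and $\psi$. Throughout, $b_j=b_j(n)\in(0,1]$ and $\eta_j=\eta_j(n)\in[0,1/2]$ are nonrandom.

## 2 Main Results

### 2.1 Weak Uniform Limit of the Sample Average Estimator

Fix $\alpha=(\alpha_1,\dots,\alpha_p)\in[0,1)^p$ and let $\omega(x)=\prod_j\{x_j(1-x_j)\}^{-\alpha_j}$. A bounded design density corresponds to $\alpha=0$. With $\bar\eta_j=\eta_j+b_j$, define
$$M_n=\prod_j\left(\frac{\bar\eta_j}{b_j}\right)^{1/2},\qquad \Omega_n=\prod_j\bar\eta_j^{-\alpha_j},\qquad N_n=n\Omega_n\prod_j(b_j\bar\eta_j)^{1/2}.$$
Near a corner of $\mathbb S$, $\Omega_n$ is the size of $\omega$ and $N_n$ is the effective sample size of one kernel window. The number of windows in which the variance is comparable with its maximum is of order $M_n$.

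The variance constant is
$$V_n=\prod_jb_j^{-1-\alpha_j}\phi_{\alpha_j}\!\left(\frac{\eta_j}{b_j}\right),\qquad \phi_a(s)=\frac{\Gamma(2s+1-a)}{2^{2s+1-a}\,\Gamma(s+1)^2}.$$
We always have $V_n\asymp n\Omega_n^2/N_n$. If $\alpha=0$, then $V_n\sim\prod_j(4\pi b_j\eta_j)^{-1/2}$ when all $b_j/\eta_j\to0$, and $V_n=\prod_j(2b_j)^{-1}$ when $\eta=0$.

**Assumption 1.** The pairs $(Y_i,X_i)$, $i\ge1$, are independent copies of $(Y,X)$, and $X$ has density $f$ on $[0,1]^p$.

**Assumption 2.** The function $g$ is twice continuously differentiable on $(0,1)^p$, and one of the following holds.

(a) Its second-order derivatives are bounded. In this case, extend $g$ to $[0,1]^p$ by continuity and put $B_n=\sum_jb_j$.

(b) For all $j$, $\eta_j\ge b_j$ and $|\partial^kg(x)/\partial x_j^k|\le C_0\,\omega(x)\{x_j(1-x_j)\}^{-k}$ for $k=0,1,2$ and a constant $C_0$. In this case, put $B_n=\Omega_n\sum_jb_j/\eta_j$.

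**Assumption 3.** There are $q>2$ and $C_1<\infty$ such that, for all $x\in(0,1)^p$ and $y>0$,
$$f(x)\le C_1\omega(x),\qquad f(x)\Pr(|Y|>y\mid X=x)\le C_1\omega(x)y^{-q}.$$

**Assumption 4.** For each vertex $v\in\{0,1\}^p$, the ratio $E(Y^2\mid X=x)f(x)/\omega(x)$ has a limit $\sigma_v^2$ as $x\to v$. Put $\sigma=\max_v\sigma_v$.

**Assumption 5W.** As $n\to\infty$, $b_j\to0$ and $\eta_j\to0$ for all $j$, and $N_n/L_n\to\infty$, where $L_n=1+\ln M_n$.

Assumption 2 is needed only for the bias. The boundedness in part (a) is also used in the proofs of HMP. By Markov's inequality, their conditions (1) and (2) imply Assumption 3 with $\alpha=0$ and $q=2+\delta$. Their Assumption 4W implies our Assumption 5W, which also allows $\eta_j=0$. Assumption 4 serves to identify constants.

For sharpness we use the reverse of the tail bound.

**Condition P.** There are $c_0,y_0>0$ such that $f(x)\Pr(|Y|>y\mid X=x)\ge c_0\omega(x)y^{-q}$ for all $y\ge y_0$ and all $x$ in a neighborhood of some vertex.

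Finally, let
$$\rho_n=\frac{\Omega_n(N_nM_n)^{1/q}}{N_n},\qquad a_n=\sqrt{\frac{V_nL_n}{n}}+\rho_n,\qquad J_n=\frac1n\max_{i\le n}\sup_{x\in\mathbb S}|Y_i|\mathbb K_{x,b}(X_i).$$

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold.*

*(i) There is $C=C(p,q,\alpha,C_1)$ such that, for all $n,b,\eta$, all $z\ge0$ and all $y>0$,*
$$\Pr\left\{\Delta_n>C\sqrt{\frac{V_n(L_n+z)}n}+Cy\rho_n\right\}\le e^{-z}+y^{-q}.$$
*Hence $\Delta_n=O_p(a_n)$. Under Assumption 2, $\sup_{\mathbb S}|\hat g_B-g|=O_p(B_n+a_n)$.*

*(ii) If Assumptions 4 and 5W hold and $M_n\to\infty$, then $J_n=O_p(\rho_n)$ and*
$$\Delta_n=\max\left\{\sigma\sqrt{\frac{2V_n\ln M_n}{n}},\ J_n\right\}+o_p(a_n).$$

*(iii) If Assumptions 4 and 5W and Condition P hold, then $a_n/\Delta_n=O_p(1)$.*

For $\alpha=0$ and $b_j/\eta_j\to0$, the rate $a_n$ is of the order (2). Under the conditions of part (ii), the ratio $\Delta_n/\sqrt{2V_n\ln M_n/n}$ converges in probability to $\sigma$ whenever $N_nM_n=o\{(N_nL_n)^{q/2}\}$.

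### 2.2 Strong Uniform Limits of the Sample Average Estimator

For $n\ge3$, let
$$\ell_n=\ln M_n+\ln\ln n,\qquad d_n=\sqrt{2V_n\ell_n/n}.$$
A positive sequence $u(n)$ is *slowly oscillating* if, for every $\epsilon>0$, there is $\lambda>1$ such that $|\ln\{u(n')/u(n)\}|\le\epsilon$ for all large $n$ and all $n'\in[n,\lambda n]$. Every regularly varying sequence has this property.

**Assumption 5S.** For all $j$, $b_j\to0$, $\eta_j\to0$, and the sequences $b_j$ and $\bar\eta_j$ are slowly oscillating. Moreover, $N_n/\ell_n\to\infty$.

HMP do not assume slow oscillation. We use it to compare estimators at nearby sample sizes. The tail of $Y$ enters through the condition
$$\sum_n\frac1n\,\frac{N_nM_n}{(N_n\ell_n)^{q/2}}<\infty, \tag{3}$$
which is equivalent to $\sum_nn^{-1}(\rho_n/d_n)^q<\infty$.

**Theorem 2.** *Suppose that Assumptions 1, 3 and 5S hold.*

*(i) If (3) holds, then $\Delta_n=O(d_n)$ a.s. Under Assumption 2, $\sup_{\mathbb S}|\hat g_B-g|=O(B_n+d_n)$ a.s. This part does not require $\eta_j\to0$.*

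*(ii) If (3) and Assumption 4 hold, then, almost surely,*
$$\limsup_{n\to\infty}\frac{\Delta_n}{d_n}=\sigma,\qquad \liminf_{n\to\infty}\frac{\Delta_n}{d_n}=\sigma\liminf_{n\to\infty}\sqrt{\frac{\ln M_n}{\ell_n}}.$$

*(iii) If (3) fails and Condition P holds, then $\limsup_n\Delta_n/d_n=\infty$ a.s.*

Suppose that $\ln M_n/\ln\ln n\to c\in[0,\infty]$. Part (ii) then describes three regimes.

- If $c=\infty$, as when some $\eta_j/b_j$ grows like a power of $n$, then $\Delta_n/d_n\to\sigma$ a.s.
- If $0<c<\infty$, the upper limit is $\sigma$ and the lower limit is $\sigma\sqrt{c/(1+c)}$. An example is $p=1$ with $\eta=b(\ln n)^{2c}$.
- If $c=0$, as when $\eta=0$, the upper limit is $\sigma$ and the lower limit is zero.

Under Assumption 2 and $B_n=o(d_n)$, the same limits hold for $\sup_{\mathbb S}|\hat g_B-g|/d_n$.

## 3 Applications

### 3.1 Density Estimation

The density estimator $\hat f_B$ is $\hat g_B$ with $Y\equiv1$. For this estimator, and for any bounded response, the term $\rho_n$ and condition (3) disappear.

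**Theorem 3.** *Suppose that Assumption 1 holds, $Y$ is bounded, and $f\le C_1\omega$.*

*(i) Under Assumption 5W, $\Delta_n=O_p(\sqrt{V_nL_n/n})$. If also Assumption 4 holds and $M_n\to\infty$, then $\Delta_n/\sqrt{2V_n\ln M_n/n}\to\sigma$ in probability.*

*(ii) Under Assumption 5S, parts (i) and (ii) of Theorem 2 hold without condition (3).*

### 3.2 Regression Estimation

Let $\hat m_B=\hat g_B/\hat f_B$ be the Nadaraya–Watson estimator, and let $r_n=\inf_{\mathbb S}f$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold with $\alpha=0$, that $f$ and $g$ both satisfy Assumption 2(a), that $m(\cdot)$ is bounded, and that $r_n>0$.*

*(i) If $r_n^{-1}(B_n+a_n)\to0$, then $\sup_{\mathbb S}|\hat m_B-m|=O_p\{r_n^{-1}(B_n+a_n)\}$.*

*(ii) If Assumption 5S and (3) hold and $r_n^{-1}(B_n+d_n)\to0$, then $\sup_{\mathbb S}|\hat m_B-m|=O\{r_n^{-1}(B_n+d_n)\}$ a.s.*

## 4 Examples

### 4.1 Case #1: Failure of the Rate (1)

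Let $p=1$ and let $X$ be uniform. Let $Y$ be symmetric and independent of $X$, with $\Pr(|Y|>y)=y^{-3}$ for $y\ge1$. Take $b=n^{-3/2}$ and $\eta=1/\ln n$.

Then $f=1$ and $g=0$. All assumptions of HMP hold, with $\delta=1/2$ in their Assumption 3 and $\kappa=0.95$ in their Assumption 4S, and (1) tends to zero. However, Theorem 1(iii) applies with $q=3$ and shows that $\sup_{\mathbb S}|\hat g_B-g|$ is of exact order
$$\rho_n\asymp n^{1/12}(\ln n)^{1/6}\to\infty$$
in probability. Thus Theorems 1 and 2 of HMP do not hold as stated. In the proof of their Theorem 1, the gap is in display (A9), where Markov's inequality is used to pass from a pointwise bound on an expectation to a bound on a supremum.

### 4.2 Case #2: Moments Needed for the Optimal Rate

Let $\alpha=0$, let Assumptions 1, 2(a) and 3 hold, and take $b_j\propto(\ln n/n)^{2/(p+4)}$. For fixed $\eta_j\in(0,1/2)$,
$$N_nM_n\asymp n,\qquad N_n\ell_n\asymp n^{4/(p+4)}(\ln n)^{(2p+4)/(p+4)}.$$
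Hence (3) holds exactly when $q\ge2+p/2$. In that case Theorem 2(i) gives the optimal rate $(\ln n/n)^{2/(p+4)}$ of Stone (1982), almost surely.

If $q<2+p/2$, then $\rho_n$ exceeds this rate by a power of $n$. By Theorem 1(iii), the loss does occur under Assumption 4 and Condition P when, for instance, $\eta_j=1/\ln n$. The same moment threshold appears for series estimators in Chen and Christensen (2015).

### 4.3 Case #3: A Copula Density

Suppose that $X$ is drawn from the Clayton copula with parameter $\vartheta>0$, so that
$$f(x)=(1+\vartheta)(x_1x_2)^{-1-\vartheta}(x_1^{-\vartheta}+x_2^{-\vartheta}-1)^{-2-1/\vartheta}.$$
This density is unbounded, but $f(x)\le(1+\vartheta)(x_1x_2)^{-1/2}$. The functions $(x_j\partial_{x_j})^k\ln f$ are bounded for $k=1,2$. Assumption 2(b) therefore holds with $\alpha=(1/2,1/2)$.

Take common parameters $b$ and $\eta$ with $\eta\to0$, $b/\eta\to0$ and $nb/\ln(\eta/b)\to\infty$. Theorem 3 and Lemma A2 give
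$$\sup_{\mathbb S}|\hat f_B-f|=O_p\left\{\frac b{\eta^2}+\frac1\eta\sqrt{\frac{\ln(\eta/b)}{nb}}\right\}.$$
With $b=n^{-1/2}$, for example, the estimator is uniformly consistent on $[n^{-1/5},1-n^{-1/5}]^2$.

## 5 Conclusion

On expanding sets, the maximal deviation of a beta kernel average is governed by the windows nearest to the vertices. Their number fixes the logarithmic factor, their variance fixes the constant, and their largest observation adds a second term to the rate. The analysis is confined to i.i.d. data and nonrandom smoothing parameters. We have bounded the bias without identifying its constant, and we have not treated local linear estimators or mixed data.

## A Appendix

### A.1 Useful Lemmata

We drop the subscript $n$. The letters $C$ and $c$ denote positive constants that depend only on $p,q,\alpha$, the constants in the assumptions and, where Assumption 4 is used, $\sigma$. Any further dependence is shown by subscripts.

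Put $H=\prod_j(b_j\bar\eta_j)^{-1/2}$. Then
$$V\asymp H\Omega,\qquad N=n\Omega/H,\qquad (n\rho)^q=nM\Omega H^{q-1},\qquad \Omega/H\le\prod_j\bar\eta_j^{1-\alpha_j}. \tag{A1}$$
Write $\|h\|_\omega^2=\int h^2\omega$. Integrating the tail bound in Assumption 3 gives, for $0\le k<q$ and $\tau>0$,
$$E(|Y|^k\mid X=u)f(u)\le C_k\omega(u),\qquad E(Y^2\mathbf 1\{|Y|>\tau\}\mid X=u)f(u)\le C\tau^{2-q}\omega(u). \tag{A2}$$

In one dimension, let
$$D(x,u)=x\ln\frac xu+(1-x)\ln\frac{1-x}{1-u},\qquad \chi_{x,b}(u)=e^{-D(x,u)/b}\le1 .$$
Then $K_{x,b}=h_b(x)\chi_{x,b}$, where $h_b(x)=K_{x,b}(x)$ is the height of the kernel.

**Lemma A1.** *Let $p=1$, $0<b\le4$ and $0\le x\le1/2$.*

*(a) We have $h_b(x)\asymp\{b(x+b)\}^{-1/2}$, $\int K_{x,b}\,\omega\asymp(x+b)^{-\alpha}$ and $\|K_{x,b}\|_\omega^2\asymp b^{-1/2}(x+b)^{-1/2-\alpha}$.*

*(b) If $\Theta$ has density proportional to $K_{x,b}\,\omega$, then $|E\Theta-x|\le b$ and $E(\Theta-x)^2\le2b(x+b)$. For $x>0$, $E\{\partial_xD(x,\Theta)\}^2\le Cb/x$.*

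*(c) As $(x,b)\to(0,0)$, $\|K_{x,b}\|_\omega^2\sim b^{-1-\alpha}\phi_\alpha(x/b)$. Moreover, $-C/(1+s)\le(\ln\phi_\alpha)'(s)<0$ for $s\ge0$, and $\phi_\alpha(s)\sim s^{-1/2-\alpha}/(2\sqrt\pi)$ as $s\to\infty$.*

*(d) If $b\le1$ and $|\ln(\beta/b)|\le\epsilon\le\ln2$, then $\|K_{x,\beta}-K_{x,b}\|_\omega\le C\epsilon\|K_{x,b}\|_\omega$.*

**Lemma A2.** *Under Assumption 2, $\sup_{\mathbb S}|E\hat g_B-g|=O(B_n)$.*

Next we divide $\mathbb S$ into *cells*. For integers $k_j\ge0$, a cell is a nonempty set of the form
$$Q=\prod_j\left\{x_j\in[\eta_j,1/2]:\ k_j\le\sqrt{x_j/b_j}-\sqrt{\eta_j/b_j}\le k_j+1\right\},$$
or an image of such a set under reflections $x_j\mapsto1-x_j$. The cells cover $\mathbb S$. The kernel and $\omega$ are symmetric under these reflections, so it suffices to compute in $\prod_j[\eta_j,1/2]$.

Put $\mu_j=(\bar\eta_j/b_j)^{1/2}\ge1$ and $r_Q=\prod_j(1+k_j/\mu_j)$. On $Q$ we have $x_j+b_j\asymp\bar\eta_j(1+k_j/\mu_j)^2$. For $\delta>1$, comparison with an integral gives
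$$\sum_Qr_Q^{-\delta}\le2^p\prod_j\left(1+\frac{\mu_j}{\delta-1}\right)\le C_\delta M. \tag{A3}$$
Define
$$\mathcal B_\epsilon=\prod_j[b_je^{-\epsilon},b_je^\epsilon],\qquad \mathcal B=\mathcal B_{\ln2},\qquad F_Q(u)=\sup_{(x,\beta)\in Q\times\mathcal B}\mathbb K_{x,\beta}(u),$$
$$\pi_Q(t)=\frac{(n\rho/t)^q}{Mr_Q^{q-1}}.$$
Since $q-1>1$, (A3) gives $\sum_Q\pi_Q(t)\le C(n\rho/t)^q$.

**Lemma A3.** *Under Assumptions 1 and 3, every cell satisfies the following.*

*(a) We have $F_Q\le CH/r_Q$ and $\int F_Q\,\omega\le C\Omega$. Consequently,*
$$E|Y|F_Q(X)\le C\Omega,\qquad EY^2F_Q^2(X)\le CV/r_Q,\qquad n\Pr\{|Y|F_Q(X)>t\}\le C\pi_Q(t).$$

*(b) If $Y'$ is a function of $(Y,X)$ with $|Y'|\le|Y|$, then*
$$E\sup_{Q\times\mathcal B}\left|\sum_{i\le n}\left[Y_i'\mathbb K_{x,\beta}(X_i)-E\{Y'\mathbb K_{x,\beta}(X)\}\right]\right|\le C\sqrt{nV}.$$

The next lemma collects two published inequalities. Part (a) is Theorem 4 and inequality (3.4) of Einmahl and Li (2008), in the numbering of the arXiv version. Part (b) is Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).

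**Lemma A4.** *(a) Let $W_1,\dots,W_n$ be independent centered elements of a separable Banach space, and let $\Lambda=\sup_{\|\varphi\|\le1}\sum_iE\varphi(W_i)^2$, the supremum being over linear functionals. For $\delta,t>0$ and $k>2$,*
$$\Pr\left\{\max_{m\le n}\Big\|\sum_{i\le m}W_i\Big\|\ge2E\Big\|\sum_{i\le n}W_i\Big\|+t\right\}\le e^{-t^2/\{(2+\delta)\Lambda\}}+C_{\delta,k}\,t^{-k}\sum_iE\|W_i\|^k .$$
*If $\|W_i\|\le A$ for all $i$, the last term may be replaced by $e^{-c_\delta t/A}$.*

*(b) Let $W_i$ be independent centered real variables with $|W_i|\le A$, and let $\Lambda=\sum_iEW_i^2$. For each $\delta>0$ there are $C_\delta,c_\delta>0$ such that, if $t\ge C_\delta\sqrt\Lambda$ and $tA\le c_\delta\Lambda$, then $\Pr(\sum_iW_i>t)\ge e^{-(1+\delta)t^2/(2\Lambda)}$.*

For an index set $I$, put
$$S_I(x,\beta)=\sum_{i\in I}\left[Y_i\mathbb K_{x,\beta}(X_i)-E\{Y\mathbb K_{x,\beta}(X)\}\right],$$
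and write $S_m$ when $I=\{1,\dots,m\}$. Let
$$Z_Q(\epsilon)=\max_{m\le n}\sup_{Q\times\mathcal B_\epsilon}|S_m|,\qquad G_Q(y)=\Big\{\max_{i\le n}|Y_i|F_Q(X_i)\le y\Big\}.$$
By Lemma A3(a), $\Pr\{G_Q(y)^c\}\le C\pi_Q(y)$.

**Lemma A5.** *Let Assumptions 1 and 3 hold, and let $t\ge\sqrt{nV}$ and $\theta,\delta\in(0,1]$.*

*(a) Let $T\subset Q\times\mathcal B$ be compact. Let $\zeta$ be a function of $(Y,X)$ with $|\zeta|\le|Y|F_Q(X)$, and put $\xi(x,\beta)=Y\mathbb K_{x,\beta}(X)-\zeta$. If $\sup_TE\xi^2\le w$, then $Z=\max_{m\le n}\sup_T|\sum_{i\le m}(\xi_i-E\xi)|$ satisfies*
$$\Pr\left[\{Z>t+C\sqrt{nV}/\theta\}\cap G_Q(\theta t)\right]\le e^{-t^2/\{(2+\delta)nw\}}+C_\delta\theta\pi_Q(t).$$

*(b) We have $\Pr\{\max_QZ_Q(\ln2)>Ct\}\le CMe^{-t^2/(nV)}+C(n\rho/t)^q$.*

*(c) Let Assumption 4 hold, let $b_j,\eta_j\to0$, and fix $\sigma'>\sigma$. There is $\epsilon_0>0$ such that, for large $n$ and $t\ge(1+2\sigma')\sqrt{nV}$,*
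$$\Pr\Big[\bigcup_Q\Big(\{Z_Q(\epsilon_0)>t+C\sqrt{nV}/\theta\}\cap G_Q(\theta t)\Big)\Big]\le C_{\sigma'}\left\{Me^{-t^2/(2\sigma'^2nV)}+\theta(n\rho/t)^q\right\}.$$

**Lemma A6.** *Let Assumptions 1, 3 and 4 hold with $\sigma>0$, and let $b_j,\eta_j\to0$. Let $\ell\ge\ln M$ be any sequence with $\ell\to\infty$ and $N/\ell\to\infty$, and put $d=\sqrt{2V\ell/n}$. Fix $\kappa\in(0,1]$ and a small $\epsilon>0$, and put $c_\epsilon=(\epsilon^2/3)^p$.*

*For large $n$, every integer $1\le\nu\le\lceil c_\epsilon M\rceil$ and every $I\subset\{1,\dots,n\}$ with $|I|\ge(1-\epsilon)n$, there is a function $U$ of the observations in $I$ such that*
$$\Pr(U\le\kappa\sigma nd)\le\exp\left\{-\nu e^{-(1+C_2\epsilon)\kappa^2\ell}\right\}+e^{-\epsilon^2n}, \tag{A4}$$
$$\Pr\left\{\inf_{\beta\in\mathcal B_\epsilon}\sup_{x\in\mathbb S}|S_I(x,\beta)|<U-C\epsilon nd\right\}\le2e^{-2\ell}+C_\epsilon\frac\nu M\left(\frac\rho d\right)^q . \tag{A5}$$
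*The constant $C_2$ does not depend on $\epsilon$ or $\kappa$.*

#### A.1.1 Proof of Lemma A1

Put $s=x/b$, $s'=(1-x)/b$ and $\lambda=s+s'=1/b$. Then $s\le s'$ and $1+s'\asymp1+\lambda\asymp\lambda$.

(a) By Stirling's formula, $\tilde\Gamma(s):=\Gamma(s+1)(e/s)^s\asymp\sqrt{1+s}$ on $[0,\infty)$. Hence
$$h_b(x)=\frac{(\lambda+1)\tilde\Gamma(\lambda)}{\tilde\Gamma(s)\tilde\Gamma(s')}\asymp\frac\lambda{\sqrt{1+s}},$$
$$\int K_{x,b}\,\omega=\frac{B(s+1-\alpha,s'+1-\alpha)}{B(s+1,s'+1)}\asymp\frac{\lambda^\alpha}{(1+s)^\alpha}.$$
The third claim follows from the identity $K_{x,b}^2=\{h_b(x)^2/h_{b/2}(x)\}K_{x,b/2}$.

(b) The variable $\Theta$ is $\mathrm{Beta}(s+1-\alpha,s'+1-\alpha)$. Thus $E\Theta-x=(1-\alpha)(1-2x)/(\lambda+2-2\alpha)\in[0,b]$ and $\mathrm{Var}\,\Theta\le bE\Theta$. This gives the first two bounds.

Next, $\partial_xD(x,\Theta)=\ln(s/s')-\ln\{\Theta/(1-\Theta)\}$. Its variance is $\psi'(s+1-\alpha)+\psi'(s'+1-\alpha)\le C/s$. Its mean is $\iota(s)-\iota(s')$, where $\iota(s)=\ln s-\psi(s+1-\alpha)$. The function $\iota$ is continuous, of order $|\ln s|$ at zero and $O(1/s)$ at infinity. Hence $|\iota(s)|\le Cs^{-1/2}$, and the third bound follows.

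(c) The duplication formula gives
$$\phi_\alpha(s)=\frac{\Gamma\{s+(1-\alpha)/2\}\,\Gamma(s+1-\alpha/2)}{2\sqrt\pi\,\Gamma(s+1)^2}.$$
The claims about $\phi_\alpha$ follow from this expression, because $0<\psi'(z)\le C/(1+z)$ for $z\ge(1-\alpha)/2$. Also,
$$\|K_{x,b}\|_\omega^2=\frac{B(2s+1-\alpha,2s'+1-\alpha)}{B(s+1,s'+1)^2}=\phi_\alpha(s)\phi_\alpha(s')\frac{2\sqrt\pi\,\Gamma(\lambda+2)^2}{\Gamma(\lambda+1-\alpha)\Gamma(\lambda+3/2-\alpha)}.$$
As $(x,b)\to(0,0)$ we have $s'\sim\lambda\to\infty$, so the right side is asymptotic to $\phi_\alpha(s)\lambda^{1+\alpha}$.

(d) Since $K_{x,\beta}=\chi_{x,\beta}/\int\chi_{x,\beta}$,
$$\frac{\partial K_{x,\beta}}{\partial\ln\beta}=\left\{\frac D\beta-\int\frac D\beta K_{x,\beta}\right\}K_{x,\beta}.$$
We have $(D/\beta)\chi_{x,\beta}\le C\chi_{x,\beta}^{1/2}=C\chi_{x,2\beta}$. The integral in braces is therefore at most $Ch_\beta(x)/h_{2\beta}(x)\le C$, and the derivative is bounded in absolute value by $Ch_\beta(x)\chi_{x,\beta}^{1/2}$. By (a), its $\|\cdot\|_\omega$ norm is at most $C\|K_{x,b}\|_\omega$. Integrating over $\ln\beta$ completes the proof. ■

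Two consequences will be used below. Telescoping over coordinates in (d) gives
$$\|\mathbb K_{x,\beta}-\mathbb K_{x,b}\|_\omega\le C\epsilon\sqrt V\qquad(x\in\mathbb S,\ \beta\in\mathcal B_\epsilon,\ \epsilon\le\ln2). \tag{A6}$$
Next, let $b\to0$ and let $x$ tend to a vertex $v$. By (b), applied with $b/2$, the probability density proportional to $\mathbb K_{x,b}^2\omega$ concentrates at $v$. Hence Assumption 4, (A2) and (c) yield
$$EY^2\mathbb K_{x,b}^2(X)=\{\sigma_v^2+o(1)\}\prod_jb_j^{-1-\alpha_j}\phi_{\alpha_j}(|x_j-v_j|/b_j). \tag{A7}$$

#### A.1.2 Proof of Lemma A2

We have $E\hat g_B(x)=\int g\,\mathbb K_{x,b}$. In case (a), expand $g$ to second order and use Lemma A1(b) with $\alpha=0$.

In case (b), first let $p=1$ and $b\le x\le1/2$. Then
$$|g(u)-g(x)-g'(x)(u-x)|\le C\{\omega(x)+\omega(u)\}(u-x)^2/x^2 .$$
For $|u-x|\le x/2$ this is Taylor's theorem. For other $u$, it follows by bounding the three terms separately. Integrate against $K_{x,b}$ and use Lemma A1(a) and (b), both with the given $\alpha$ and with $\alpha=0$. The bias is at most $C\omega(x)b/x$.

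For general $p$, smooth one coordinate at a time. By Lemma A1(a), each other coordinate contributes at most a constant times its factor of $\omega(x)$. The bias is thus at most $C\omega(x)\sum_jb_j/\eta_j$, and $\omega\le C\Omega$ on $\mathbb S$. ■

#### A.1.3 Proof of Lemma A3

By Lemma A1(a), on $Q\times\mathcal B$,
$$\prod_jh_{\beta_j}(x_j)\asymp H/r_Q,\qquad \prod_j(x_j+b_j)^{-\alpha_j}\le C\Omega. \tag{A8}$$

(a) The bound on $F_Q$ follows from (A8). For the integral, consider one side $[x',x'']$ of $Q$ and drop the index $j$. The function $D(\cdot,u)$ is convex and has its minimum at $u$. Hence, for $x\in[x',x'']$ and $\beta\le2b$,
$$\chi_{x,\beta}(u)\le\mathbf 1\{x'\le u\le x''\}+\chi_{x',2b}(u)+\chi_{x'',2b}(u).$$
Each term has $\omega$-integral at most $Cb^{1/2}(x'+b)^{1/2-\alpha}$. For the indicator, substitute $u=by^2$ and use $\alpha<1$. For the other two terms, use Lemma A1(a). Multiplying over coordinates and using (A8) gives $\int F_Q\,\omega\le C\Omega$.

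The remaining claims follow from (A1), (A2) and the bound $\Pr\{|Y|F_Q(X)>t\}\le C_1t^{-q}\int F_Q^q\,\omega$.

(b) By (A8), it suffices to prove the bound $C(n\Omega r_Q/H)^{1/2}$ with $\mathbb K_{x,\beta}$ replaced by $\prod_j\chi_{x_j,\beta_j}$. By Jensen's inequality, we may center by an independent copy of the sample instead of by the mean. Call the resulting finite sum $R$.

Use the coordinates $y_j=\sqrt{x_j/b_j}$ and $z_j=\ln(\beta_j/b_j)$. In these coordinates, $Q\times\mathcal B$ is a box with sides of length at most 2. In one dimension,
$$\partial_z\chi=\frac D\beta\chi,\qquad \partial_y\chi=-\frac{2\sqrt{xb}}\beta(\partial_xD)\chi,\qquad \partial_y\partial_z\chi=\left(\frac D\beta-1\right)\partial_y\chi .$$
These derivatives extend continuously to $y=0$. Each of them, and $\chi$ itself, is bounded in absolute value by $C(1+\sqrt{x/b}\,|\partial_xD|)\chi^{1/2}$. By Lemma A1(a) and (b), each has squared $\|\cdot\|_\omega$ norm at most $C(x+b)^{-\alpha}/h_\beta(x)$.

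For a subset $A$ of the $2p$ coordinates, let $\partial_A$ differentiate once in each coordinate of $A$. The bounds just obtained, with (A2) and (A8), give $E(\partial_AR)^2\le Cn\Omega r_Q/H$ at every point of the box.

On an interval of length at most 2, any $C^1$ function $\varphi$ satisfies $\sup|\varphi|\le\mathrm{ave}|\varphi|+2\,\mathrm{ave}|\varphi'|$, where $\mathrm{ave}$ denotes the average. Applying this in each coordinate gives $\sup|R|\le C\sum_A\mathrm{ave}|\partial_AR|$. Taking expectations proves the claim. ■

#### A.1.4 Proof of Lemma A5

(a) Let $\xi_i'=\xi_i\mathbf 1\{|Y_i|F_Q(X_i)\le\theta t\}$, regarded as an element of $C(T)$. On $G_Q(\theta t)$ we have $\xi_i'=\xi_i$ for all $i\le n$. The change of centering is at most
$$n\|E\xi-E\xi'\|\le\frac{2nEY^2F_Q^2(X)}{\theta t}\le\frac{C\sqrt{nV}}\theta .$$

Apply Lemma A4(a) to $W_i=\xi_i'-E\xi'$ with $k=q+1$. Linear functionals on $C(T)$ are signed measures, so Minkowski's inequality gives $\Lambda\le nw$. Lemma A3 gives $E\|\sum_iW_i\|\le C\sqrt{nV}$, where the part involving $\zeta$ is bounded by its standard deviation. Finally,
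$$nE\|W_1\|^{q+1}\le C\int_0^{\theta t}y^q\,n\Pr\{|Y|F_Q(X)>y\}\,dy\le C\theta t^{q+1}\pi_Q(t).$$
This proves (a).

For the other parts, note that if $z\ge1$ and $R\ge1$, then $e^{-z\max(1,r/R)}\le Ce^{-z}(R/r)^2$ for all $r\ge1$. By (A3),
$$\sum_Qe^{-z\max(1,r_Q/R)}\le CR^2Me^{-z}. \tag{A9}$$

(b) Apply (a) with $\zeta=0$, $\theta=\delta=1$, $w=CV/r_Q$, and a large constant multiple of $t$. Add $\Pr\{G_Q(t)^c\}$, sum over cells, and use (A9) with $R=1$.

(c) Choose $R\ge1$ so large that the bound in Lemma A3(a) gives $EY^2F_Q^2(X)\le(2/3)\sigma'^2VR/r_Q$ for every cell. The cells with $r_Q\le R$ shrink uniformly to the vertices. On these cells, (A6), (A7) and the monotonicity of $\phi_{\alpha_j}$ give
$$\sup_{Q\times\mathcal B_{\epsilon_0}}EY^2\mathbb K_{x,\beta}^2(X)\le\{\sigma+C\epsilon_0+o(1)\}^2V .$$
Take $\epsilon_0$ and $\delta$ small. For large $n$ and every cell, we can then apply (a) with $\zeta=0$ and
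$$(2+\delta)w=\frac{2\sigma'^2V}{\max(1,r_Q/R)}.$$
Summing over cells with (A9) proves (c). ■

#### A.1.5 Proof of Lemma A6

**Step 1: disjoint windows.** By reflection, assume that $\sigma$ is attained at the vertex $0$. Consider the points with coordinates
$$x_j=\eta_j+3k\epsilon^{-1}\sqrt{b_j\bar\eta_j},\qquad k\in\mathbb Z,\quad 0\le k\le\epsilon^2\mu_j/3 .$$
There are at least $c_\epsilon M$ of them. They satisfy $\eta_j\le x_j\le\eta_j+\epsilon\bar\eta_j$, so they lie in $\mathbb S$ for large $n$. Choose $\nu$ of them and call them $x^1,\dots,x^\nu$.

Let $\mathbb U_l$ be the box centered at $x^l$ with half-sides $\epsilon^{-1}\sqrt{b_j\bar\eta_j}$. These boxes are disjoint. Their union shrinks to $0$, so its probability tends to zero.

Put $\tau=\epsilon^{-2/(q-2)}$ and
$$\zeta_l=Y\mathbb K_{x^l,b}(X)\mathbf 1\{|Y|\le\tau,\ X\in\mathbb U_l\}.$$
Lemma A1(b) and Chebyshev's inequality give $\int_{\mathbb U_l^c}\mathbb K_{x^l,b}^2\,\omega\le C\epsilon^2V$. Together with (A2) and (A6), this yields
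$$\sup_{\beta\in\mathcal B_\epsilon}E\{Y\mathbb K_{x^l,\beta}(X)-\zeta_l\}^2\le C\epsilon^2V. \tag{A10}$$
By (A7), (A10) and the bound on $(\ln\phi_{\alpha_j})'$, we have $(\sigma^2-C\epsilon)V\le E\zeta_l^2\le CV$ for large $n$. Also, $|\zeta_l|\le C\tau H$, and $(E|\zeta_l|)^2\le C\Omega^2=o(V)$ by (A1).

Define
$$W_l=\sum_{i\in I}(\zeta_{l,i}-E\zeta_l),\qquad U=\max_{l\le\nu}|W_l| .$$

**Step 2: proof of (A4).** Let $\mathcal F_l$ record which observations in $I$ have $X_i\in\mathbb U_1\cup\dots\cup\mathbb U_l$, together with their values $(Y_i,X_i)$. Then $W_l$ is $\mathcal F_l$-measurable. Let $A_l\in\mathcal F_{l-1}$ be the event that at most $\epsilon n$ of the observations in $I$ fall in the first $l-1$ boxes.

Given $\mathcal F_{l-1}$, the other observations are i.i.d., with the law of $(Y,X)$ conditioned on avoiding those boxes. Thus, conditionally, $W_l$ is a constant plus a sum $W_l'$ of i.i.d. centered variables bounded by $C\tau H$. On $A_l$ there are at least $(1-2\epsilon)n$ such terms, and the conditional variance $\Lambda$ of $W_l'$ satisfies
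$$(1-C\epsilon)\sigma^2nV\le\Lambda\le CnV .$$

Let $t=\kappa\sigma nd$. Then $t/\sqrt\Lambda\to\infty$ and $t\tau H/\Lambda\le C\tau\sqrt{\ell/N}\to0$. Lemma A4(b) therefore applies to both $W_l'$ and $-W_l'$, with $\delta=\epsilon$. Choosing the sign to agree with that of the constant, we obtain
$$\Pr(|W_l|>t\mid\mathcal F_{l-1})\ge p_*:=e^{-(1+C_2\epsilon)\kappa^2\ell}\qquad\text{on }A_l .$$
Successive conditioning gives
$$\Pr\Big[\bigcap_{l\le\nu}\big(A_l\cap\{|W_l|\le t\}\big)\Big]\le(1-p_*)^\nu\le e^{-\nu p_*}.$$
For large $n$, Hoeffding's inequality shows that all the $A_l$ occur with probability at least $1-e^{-\epsilon^2n}$. This proves (A4).

**Step 3: proof of (A5).** For each $l$, apply Lemma A5(a) to a cell containing $x^l$. Take $T=\{x^l\}\times\mathcal B_\epsilon$, $\zeta=\zeta_l$, $\theta=\delta=1$, and $w=C\epsilon^2V$ from (A10). Let $t$ be a large constant multiple of $\epsilon nd$. Adding $\Pr\{G_Q(t)^c\}$ and using $\sqrt{nV}=o(nd)$, we get
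$$\Pr\left\{\sup_{\beta\in\mathcal B_\epsilon}|S_I(x^l,\beta)-W_l|>C\epsilon nd\right\}\le e^{-3\ell}+\frac{C_\epsilon}M\left(\frac\rho d\right)^q .$$
Summing over $l\le\nu\le2e^\ell$ proves (A5). ■

### A.2 Proof of Theorem 1

**For (i).** Apply Lemma A5(b) with $t=C'\{\sqrt{nV(L+z)}+yn\rho\}$ for a large constant $C'$. Lemma A2 bounds the bias.

**For (ii).** We have $\Pr(nJ>t)\le\sum_Q\Pr\{G_Q(t)^c\}\le C(n\rho/t)^q$, so $J=O_p(\rho)$. Put $\gamma=\sigma\sqrt{2V\ln M/n}$, and write $S_n(x)=S_n(x,b)$. Fix $\epsilon,\theta\in(0,1)$ and let
$$t=(\sigma+\epsilon)\sqrt{2(1+\epsilon)nV\ln M}+\epsilon na .$$
Then $\epsilon na\le t\le n\gamma+C\epsilon na\le Cna$. Moreover, $\sqrt{nV}/(na)\le L^{-1/2}\to0$, and $\Omega=o(na)$ by (A1). Call observation $i$ *large for* $Q$ if $|Y_i|F_Q(X_i)>\theta t$.

*Step 1: cells without a large observation.* Apply Lemma A5(c) with $\sigma'=\sigma+\epsilon$. For large $n$, outside an event of probability at most $C_\epsilon(M^{-\epsilon}+\theta)$, every such cell satisfies
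$$\sup_Q|S_n|\le n\gamma+C\epsilon na .$$

*Step 2: cells with a large observation.* Let $S^{(i)}$ be $S_n$ with its $i$th term removed. It is independent of $(Y_i,X_i)$. By Lemma A3 and Markov's inequality,
$$\Pr\left\{\exists\,(i,Q):\ i\text{ is large for }Q,\ \sup_Q|S^{(i)}|>\epsilon na\right\}\le C\sum_Q\pi_Q(\theta t)\frac{\sqrt{nV}}{\epsilon na}\le\frac{C_{\epsilon,\theta}}{\sqrt L}\to0 .$$
The mean of the removed term is $O(\Omega)$. Hence, with probability tending to one, whenever $i$ is large for $Q$,
$$\sup_{x\in Q}|S_n(x)-Y_i\mathbb K_{x,b}(X_i)|\le2\epsilon na. \tag{A11}$$

Steps 1 and 2 give $\Delta\le\max(\gamma,J)+C\epsilon a$. If $nJ>\theta t$, apply (A11) to a pair $(i,x)$ attaining $J$, which gives $\Delta\ge J-2\epsilon a$. Otherwise $J\le C\theta a$. Let $n\to\infty$, then $\theta\to0$, and then $\epsilon\to0$. We conclude that
$$J-o_p(a)\le\Delta\le\max(\gamma,J)+o_p(a).$$

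*Step 3: the Gaussian lower bound.* It remains to prove $\Delta\ge\gamma-o_p(a)$. This is trivial along subsequences with $\gamma/a\to0$. We may therefore assume that $\sigma>0$ and $\rho=O(\gamma)$.

Apply Lemma A6 with $\ell=\ln M$, $I=\{1,\dots,n\}$, $\nu=\lceil M^{1-\epsilon}\rceil$ and $\kappa^2=(1-2\epsilon)/(1+C_2\epsilon)$. The right side of (A4) is at most $\exp(-M^\epsilon)+e^{-\epsilon^2n}$, and that of (A5) is $O(M^{-\epsilon})$. Thus $\Delta\ge(1-C\epsilon)\gamma$ with probability tending to one. Since $\epsilon$ is arbitrary, (ii) follows.

**For (iii).** Condition P and Assumption 4 imply $\sigma>0$. By passing to subsequences, we may assume that $M$ is bounded or that $M\to\infty$.

Suppose that $M$ is bounded. Then $N\to\infty$ and $a\asymp\sqrt{V/n}$. Let $x$ be the corner of $\mathbb S$ nearest to a vertex attaining $\sigma$. By (A7), $\mathrm{Var}\,S_n(x)\sim\sigma^2nV$. For $2<k<q$, the Lyapunov ratio is at most $C_knH^{k-1}\Omega/(nV)^{k/2}\asymp N^{1-k/2}\to0$. Hence $S_n(x)/\sqrt{nV}$ has a nondegenerate normal limit, which proves the claim in this case.

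Now let $M\to\infty$. By reflection, assume that the vertex in Condition P is $0$. For large $n$, the box $\mathbb D=\prod_j[\bar\eta_j,2\bar\eta_j]$ lies in $\mathbb S$. We have $\int_{\mathbb D}\omega\asymp NM/n$, and $\mathbb K_{u,b}(u)\asymp H$ for $u\in\mathbb D$. Condition P therefore gives
$$\Pr\{X\in\mathbb D,\ |Y|\mathbb K_{X,b}(X)>y\}\ge\frac cn\left(\frac{n\rho}y\right)^q\qquad\text{for }y\ge CH. \tag{A12}$$
Since $n\rho/H=(NM)^{1/q}\to\infty$, it follows that $\limsup_n\Pr(J\le\delta\rho)\le\exp(-c\delta^{-q})$ for each $\delta>0$. Combining this with (ii) and $\gamma\asymp\sqrt{VL/n}$ completes the proof. ■

### A.3 Proof of Theorem 2

**Step 1: blocking.** We regard $V,M,N,\rho,\ell$ and $d$ as functions of the triple $(n,b,\eta)$. Fix a small $\epsilon>0$. Choose $\lambda\in(1,1+\epsilon)$ so that the slow oscillation bound holds on $[n,\lambda^2n]$, and put $n_k=\lfloor\lambda^k\rfloor$.

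Let $\eta^-$ and $\eta^+$ be the coordinatewise minimum and maximum of $\eta(n)$ over $n_k\le n\le n_{k+1}$. Define the reference triples
$$\mathcal T_k^-=(n_{k+1},b(n_{k+1}),\eta^-),\qquad \mathcal T_k^+=(n_k,b(n_k),\eta^+).$$
For large $k$ and $n_k\le n\le n_{k+1}$, the vector $b(n)$ lies in the set $\mathcal B_\epsilon$ of either reference triple. The set $\mathbb S$ at time $n$ is contained in that of $\mathcal T_k^-$ and contains that of $\mathcal T_k^+$. By Lemma A1(c), the values of $V,M,N,\rho,\ell$ and $d$ at the three triples agree up to factors $e^{C\epsilon}$.

Slow oscillation also shows that $\rho_n/d_n$ changes by a bounded factor on $[n,\lambda'n]$, for every fixed $\lambda'>1$. Under (3), therefore, $\rho_n/d_n\to0$. Along any geometric sequence of sample sizes, and along the reference triples,
$$\sum_k\left\{(\rho/d)^q+Me^{-(1+\epsilon)\ell}\right\}<\infty. \tag{A13}$$
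Here we used $Me^{-(1+\epsilon)\ell}\le(\ln n)^{-1-\epsilon}$.

For fixed $\delta\in(0,1]$, apply Lemma A5(b) to $\lfloor\delta n\rfloor$ observations with $t=\sqrt\delta\,nd$. This gives
$$\Pr\left\{\max_{m\le\delta n}\sup_{\mathbb S\times\mathcal B}|S_m|>C\sqrt\delta\,nd\right\}\le CMe^{-2\ell}+C_\delta(\rho/d)^q. \tag{A14}$$

**Step 2: upper bounds.** Apply (A14) with $\delta=1$ at $\mathcal T_k^-$. By (A13), the Borel–Cantelli lemma and Lemma A2, part (i) follows. This argument does not use $\eta_j\to0$.

Now assume the conditions of (ii). Fix $\sigma'>\sigma$ and take $\epsilon\le\epsilon_0$. Apply Lemma A5(c) at $\mathcal T_k^-$ with $\theta=1$ and $t=\sigma'\sqrt{1+\epsilon}\,nd$, and add $\sum_Q\Pr\{G_Q(t)^c\}$. The resulting probabilities are summable by (A13), and $\sqrt{nV}=o(nd)$. Hence $\limsup_n\Delta_n/d_n\le\sigma'e^{C\epsilon}$ a.s. It follows that $\limsup_n\Delta_n/d_n\le\sigma$ a.s.

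Next apply the same lemma at $(n,b(n),\eta(n))$ with $t=\sigma'\sqrt{2nV(\ln M+\epsilon\ell)}$. With probability tending to one,
$$\Delta_n/d_n\le\sigma'\sqrt{\ln M_n/\ell_n+\epsilon}+\epsilon .$$
Let $c_*=\liminf_n\ln M_n/\ell_n$. Choose a subsequence along which this ratio tends to $c_*$, and then a further subsequence along which the exceptional probabilities are summable. Letting $\epsilon\to0$ and $\sigma'\to\sigma$ gives $\liminf_n\Delta_n/d_n\le\sigma\sqrt{c_*}$ a.s.

**Step 3: lower bound for the lower limit.** We may assume that $\sigma>0$ and $c_*>0$. Apply Lemma A6 at $\mathcal T_k^+$ with
$$I=\{1,\dots,n_k\},\qquad \nu=\lceil c_\epsilon M\rceil,\qquad \kappa^2=\frac{c_*-3\epsilon}{1+C_2\epsilon}.$$
For large $k$,
$$\nu e^{-(1+C_2\epsilon)\kappa^2\ell}\ge e^{\epsilon\ell}\ge(\ln n_k)^\epsilon .$$
Thus (A4) is summable in $k$. So is (A5), by (A13). Almost surely, for large $k$,
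$$\inf_{\beta\in\mathcal B_\epsilon}\sup_{x\in\mathbb S}|S_{n_k}(x,\beta)|\ge(\kappa\sigma-C\epsilon)n_kd,$$
where $\mathbb S$, $\mathcal B_\epsilon$ and $d$ belong to $\mathcal T_k^+$.

We have $n_{k+1}-n_k\le2\epsilon n_k$ for large $k$. Apply (A14) with $\delta=2\epsilon$ to the observations after $n_k$. Almost surely, for large $k$ and all $n\in[n_k,n_{k+1}]$,
$$\sup_{\mathbb S\times\mathcal B}|S_n-S_{n_k}|\le C\sqrt\epsilon\,n_kd .$$
Take $\beta=b(n)$ and let $\epsilon\to0$. This gives $\liminf_n\Delta_n/d_n\ge\sigma\sqrt{c_*}$ a.s.

**Step 4: lower bound for the upper limit.** Assume $\sigma>0$. Now take $n_k=\lambda^k$ for an integer $\lambda\ge1/\epsilon$. Apply Lemma A6 at $(n_k,b(n_k),\eta(n_k))$ with
$$I=\{n_{k-1}+1,\dots,n_k\},\qquad \nu=\lceil c_\epsilon M\rceil,\qquad \kappa^2=\frac1{1+C_2\epsilon}.$$
The resulting variables $U_k$ are independent, and (A4) gives
$$\Pr(U_k>\kappa\sigma n_kd_{n_k})\ge1-\exp(-c_\epsilon/\ln n_k)-e^{-\epsilon^2n_k}.$$
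These probabilities have a divergent sum, so the events occur infinitely often, almost surely.

Write $S_{n_k}=S_I+S_{n_{k-1}}$. Control the first term by (A5), and the second by (A14) with $\delta=\epsilon$. Both error probabilities are summable by (A13). Hence $\limsup_n\Delta_n/d_n\ge\kappa\sigma-C\sqrt\epsilon$ a.s. Letting $\epsilon\to0$ completes the proof of (ii).

**Step 5: proof of (iii).** Fix $A\ge1$ and put $t_n=And_n$. With $\mathbb D$ as in (A12), define
$$E_n=\{X_n\in\mathbb D,\ |Y_n|\mathbb K_{X_n,b(n)}(X_n)>3t_n\},\qquad E_n'=\{|S_{n-1}(X_n,b(n))|\le t_n\}.$$
The events $E_n$ are independent. Since $t_n/H\asymp A\sqrt{N\ell}\to\infty$, (A12) applies, and the failure of (3) gives $\sum_n\Pr(E_n)=\infty$.

Conditioning on $(Y_n,X_n)$ and using Chebyshev's inequality, we obtain $\Pr(E_n\setminus E_n')\le C\Pr(E_n)/\ell_n$. On $E_n\cap E_n'$ we have $n\Delta_n\ge2t_n-C\Omega\ge t_n$ for large $n$.

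Given $R>0$ and a large $n_0$, choose $n_1$ so that $\sum_{n=n_0}^{n_1}\Pr(E_n)\in[R,R+1]$. Then
$$\Pr\Big\{\bigcup_{n\ge n_0}(E_n\cap E_n')\Big\}\ge1-e^{-R}-\frac{C(R+1)}{\ln\ln n_0}.$$
Let $n_0\to\infty$ and then $R\to\infty$. It follows that $\Delta_n\ge Ad_n$ infinitely often, almost surely. Since $A$ is arbitrary, (iii) follows. ■

### A.4 Proof of Theorem 3

Assumption 3 holds, for instance with $q=3$. The summands in Lemma A5(a) are now bounded by $CH/r_Q$, so we can use the last statement of Lemma A4(a) without truncation. Lemma A5(a) then holds with $\theta=1$, without the event $G_Q$, and with its last term replaced by $\exp(-c_\delta tr_Q/H)$.

Let $\ell$ stand for $L_n$ in part (i) and for $\ell_n$ in part (ii). The applications below all have $t\ge c'\sqrt{nV\ell}$ for some fixed $c'>0$, so that $t/H\ge cc'\sqrt{N\ell}$. By (A9), every term containing $\rho$ in Lemma A5(b), Lemma A5(c), (A5) and (A14) may be replaced by
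$$CM\exp(-c''\sqrt{N\ell})$$
for some fixed $c''>0$. Because $N/\ell\to\infty$, this quantity tends to zero. In part (ii) it is eventually at most $e^{-2\ell}$, and hence is summable along geometric sequences.

With this replacement, Lemma A5(b) gives the first claim of (i). For the second claim, Lemma A5(c) with $t=\sigma'\sqrt{2(1+\epsilon)nV\ln M}$ gives the upper bound, and Step 3 in the proof of Theorem 1(ii) gives the lower bound. Steps 1–4 in the proof of Theorem 2 give (ii). ■

### A.5 Proof of Theorem 4

The constant response $Y\equiv1$ also satisfies Assumption 3. Thus Theorems 1(i) and 2(i) apply to both $\hat g_B$ and $\hat f_B$. Under the stated conditions, $\inf_{\mathbb S}\hat f_B\ge r_n/2$ with probability tending to one in part (i), and eventually almost surely in part (ii). Both claims now follow from
$$\hat m_B-m=\frac{(\hat g_B-g)-m\,(\hat f_B-f)}{\hat f_B}.\qquad■$$
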